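# Minimax quadratic loss estimation under multivariate shape restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim N(\theta,I_p)$ be indexed by a grid of $p=N^d$ points. Suppose that $\theta$ has nonnegative differences of order $r$ in each variable (isotonic regression is $r=1$), or that it is convex (in which case $r=2$). We study the estimation of the loss $\|\delta_0-\theta\|^2$ of the restricted least squares estimator $\delta_0$. For fixed $r,d$, large $N$ and every $V\ge1$, we determine the minimax risk over $\|\theta\|_\infty\le V$ up to constant factors, and attain it without knowing $V$. For fixed $V$, the unbiased loss estimator is asymptotically minimax, with the exact constant, if and only if $d\ge4r$. In lower dimensions its root mean squared error, asymptotic to $\sqrt{2p}$, can be reduced by a power of $p$. The optimal orders are $p^{3/8}$ and $p^{16/33}$ for isotonic regression with $d=2,3$, and $p^{d(d+3)/((d+4)(d+6))}$ for convex regression with $d\le7$. The upper bounds extend to all spherically symmetric laws when a residual vector of dimension at least $3p$ is available.

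**Résumé.** Pour une moyenne gaussienne bornée sur une grille de dimension $d$, soumise à une contrainte de forme d'ordre $r$, nous obtenons la vitesse minimax d'estimation du coût des moindres carrés. L'estimateur sans biais est asymptotiquement minimax si et seulement si $d\ge4r$.

**Key words:** Loss estimation; Unbiased loss estimator; Isotonic regression; Convex regression; Minimaxity; Spherical symmetry.

**AMS 2020 Mathematics Subject Classification:** 62C20; 62G08; 62F30.

## 1. Introduction

This paper asks how much inequality constraints on a location parameter help in estimating the loss of its least squares estimator. We observe $X=\theta+Z$, where $Z\sim N(0,I_p)$ and $\theta$ lies in a closed convex cone $\Theta$. Let $\delta_0(X)$ be the projection of $X$ on $\Theta$. An estimator $\lambda$ of the loss of a rule $\delta$ is judged by
$$R(\lambda,\delta,\theta)=E_\theta\big[(\lambda-\|\delta-\theta\|^2)^2\big].$$
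The usual choice for $\delta_0$ is the unbiased estimator of Stein (1981),
$$\lambda^0=\|X-\delta_0\|^2+2\operatorname{div}\delta_0-p .$$

Without constraints, Johnstone (1988) showed that the unbiased estimator is inadmissible for $p\ge5$, and Fourdrinier and Wells (1995) obtained improvements under spherical symmetry. Ouassou and Rachdi (2013) brought nonnegativity constraints into the problem and looked for corrections of $\lambda^0$ through differential inequalities. Such conditions do not say how large the gain can be.

The size of the gain matters most when the constraint makes the loss small. For bounded isotonic or convex functions of two variables, the worst expected loss has order $p^{1/2}$ or $p^{1/3}$ respectively, up to logarithms (Han et al., 2019; Kur et al., 2024). The error of $\lambda^0$ remains of order $\sqrt p$ (Bellec and Zhang, 2021), the order that also limits confidence balls without constraints (Li, 1989). In one variable, Meyer and Woodroofe (2000) bounded the risk by the degrees of freedom, and Bellec (2021) gave upper confidence bounds for the loss that are adaptive up to logarithms. Cai and Guo (2018) found minimax rates of loss estimation in sparse linear regression. We know of no published rate of this kind for multivariate shape restrictions.

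We impose nonnegativity on the differences of order $r$ of an array, or joint convexity, and find the minimax rate in every dimension. For a fixed bound on $\|\theta\|_\infty$, the square root of the minimax risk has order $p^a$, with $a$ as follows.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|---|
| isotonic | 3/8 | 16/33 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| convex | 5/24 | 2/7 | 7/20 | 40/99 | 9/20 | 70/143 | 1/2 |

Where the entry is $1/2$, even the constant attained by $\lambda^0$ is asymptotically optimal.

The problem reduces to estimating $\|Z\|^2$. Nonnegativity lets a linear statistic bound the error of a local polynomial approximation at all finer scales at once. We use these statistics to select a subspace close to $\theta$, and read $\|Z\|^2$ from the residuals. The lower bounds hide energy along jumps or creases whose position and orientation are unknown.

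Several ingredients are borrowed. Shape restrictions were used to control bias by Dümbgen (2003). Splitting a Gaussian observation before estimating a squared distance appears in Robins and van der Vaart (2006). The threshold "smoothness equals $d/4$" is familiar from quadratic functionals, starting with Bickel and Ritov (1988). Our partitions follow Birman and Solomyak (1967), with a weak-type count in the spirit of Cohen et al. (1999). Our treatment of convex functions uses the logarithmic Laplace transform as in Klartag (2006) and Bubeck and Eldan (2019).

Section 2 treats the Gaussian model and Section 3 the spherically symmetric model. The approximation lemmas are proved in the Appendix.

## 2. The Gaussian framework

Let $G=\{0,\dots,N-1\}^d$, $p=N^d$ and $\Delta_jf(x)=f(x+e_j)-f(x)$. The set $\Theta$ is one of the polyhedral cones
$$\mathcal M_r=\{\theta\in\mathbb R^G:\ \Delta_j^r\theta\ge0\text{ wherever defined},\ 1\le j\le d\},\qquad r\ge1,$$
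$$\mathcal C=\{\text{restrictions to }G\text{ of convex functions on }[0,N-1]^d\}.$$
For $\mathcal C$ we set $r=2$, so that $\Theta\subset\mathcal M_r$ in all cases. For $V\ge1$ let $\Theta(V)=\{\theta\in\Theta:\|\theta\|_\infty\le V\}$. Unless stated otherwise, the positive constants $c,C$, and those implicit in $\asymp$, depend only on $r$ and $d$. We assume throughout that $N\ge N_0(r,d)$.

Put $\gamma=\frac{d+2r-1}{d+4r-2}$. If $\Theta=\mathcal C$ or $d\le2r$, let
$$\bar\rho=(V^2p)^{\gamma d/(d+2r)}.$$
If $\Theta=\mathcal M_r$ and $d>2r$, let
$$\bar\rho=\min\Big\{(V^2p)^{\frac{\gamma(d-1)}{d+2r-2}},\ (Vp^{1-r/d})^{\frac{2(d+2r-1)}{3d+6r-4}}\Big\}.$$
The minimax rate will be
$$\rho=\rho(V)=\min\{\sqrt p,\ \bar\rho\}.$$

### 2.1. Reduction to the squared norm of the noise

Write $D(\theta)=E_\theta\operatorname{div}\delta_0$, and write $f'$ for the Jacobian of a map $f$.

**Lemma 1.** *Let $\delta$ be Lipschitz, let $S$ be a square integrable statistic, and put $\lambda=\|X-\delta\|^2+2\operatorname{div}\delta-S$. Then*
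$$\Big|R(\lambda,\delta,\theta)^{1/2}-\big(E_\theta(S-\|Z\|^2)^2\big)^{1/2}\Big|\le2\big(E_\theta[\|\delta-\theta\|^2+\operatorname{tr}(\delta'^2)]\big)^{1/2}.\tag{1}$$
*For $\delta=\delta_0$ and $\theta\in\Theta$, the right side is at most $\sqrt{8D(\theta)}$, and*
$$2p-4D(\theta)\le R(\lambda^0,\delta_0,\theta)\le2p.\tag{2}$$

*Proof.* For Lipschitz $f$, Theorem 2.1 of Bellec and Zhang (2021) states that
$$E(\langle Z,f(Z)\rangle-\operatorname{div}f)^2=E[\|f\|^2+\operatorname{tr}(f'^2)].$$
This gives (1), because
$$\lambda-\|\delta-\theta\|^2=\|Z\|^2-S-2(\langle Z,\delta-\theta\rangle-\operatorname{div}\delta).$$
Almost everywhere $\delta_0'$ is an orthogonal projection. Moreover $\|\delta_0-\theta\|^2\le\langle Z,\delta_0-\theta\rangle$, and the right side has mean $D(\theta)$. This gives the bound $\sqrt{8D(\theta)}$. Taking $f=Z-2(\delta_0-\theta)$ gives $R(\lambda^0,\delta_0,\theta)=2p-4D(\theta)+4E_\theta\|\delta_0-\theta\|^2$, and hence (2). □

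**Lemma 2.** *For $\theta\in\Theta(V)$, we have $D(\theta)\le Cp^{-c}\min\{\bar\rho^2,Vp\}$.*

*Proof.* See the Appendix.

### 2.2. An improved loss estimator

A *box* is a set, together with its representation,
$$Q=\Big\{x_0+\sum_{j=1}^sn_jv_j:\ n_j\in\mathbb Z,\ 0\le n_j<h_j\Big\},\qquad 0\le s\le d,$$
where $x_0\in\mathbb Z^d$ and the $h_j\ge2$ are integers. For $\mathcal M_r$ the $v_j$ are distinct coordinate vectors. For $\mathcal C$ they are any linearly independent integer vectors. In both cases each $\theta\in\Theta$ has nonnegative differences of order $r$ along every $v_j$.

Let $Q^{[a]}$ be defined by $-ah_j\le n_j<(a+1)h_j$. It is the union of $(2a+1)^s$ translates of $Q$, called the *$a$-neighbours* of $Q$. Put $q=2r(r+1)$ and $L=q+r$. We call $Q$ *interior* if $Q^{[L]}\subset G$, and then define the linear form
$$t_Q(f)=|Q|^{-1/2}\sum_{j=1}^s\sum_{x\in Q^{[q]}}\nabla_j^rf(x),\qquad\nabla_jf(x)=f(x+h_jv_j)-f(x-h_jv_j).$$
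Its coefficients are supported in $Q^{[L]}$ and bounded by $C|Q|^{-1/2}$. Points of $G$ are interior boxes with $s=0$ and $t_Q=0$.

**Lemma 3.** *For every interior box $Q$ and integer $m\ge1$, there is a subspace $E_{Q,m}\subset\mathbb R^Q$ of dimension at most $(rm)^d$ such that, for all $\theta\in\Theta$,*
$$t_Q(\theta)\ge0,\qquad\operatorname{dist}^2(\theta|_Q,E_{Q,m})\le Cm^{1-2r}t_Q(\theta)^2 .$$

**Lemma 4.** *There is a countable family of covers $\mathcal Q$ of $G$ by interior boxes, with weights $\kappa(\mathcal Q)\ge|\mathcal Q|$, that has the following properties.*

1. *$\sum_{\mathcal Q}e^{-C\kappa(\mathcal Q)}\le1$.*
2. *$\sum_{Q\in\mathcal Q}t_Q(f)^2\le C\|f\|^2$ for every $\mathcal Q$ and every $f\in\mathbb R^G$.*
3. *Let $V\ge1$, $\theta\in\Theta(V)$ and $m=\lceil\bar\rho^{1/(d+2r-1)}\rceil$. Then some $\mathcal Q$ has $\kappa(\mathcal Q)\le Cm^{d+4r-2}$ and $t_Q(\theta)\le C$ for all its boxes with $|Q|>m^d$.*

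Both lemmas are proved in the Appendix.

A *scheme* is a pair $(\mathcal Q,m)$. To define its subspace $E\subset\mathbb R^G$, assign each point to one box of $\mathcal Q$ containing it. On the points assigned to $Q$, allow the restrictions of $E_{Q,m}$ if $|Q|>m^d$, and all functions otherwise. The cost of the scheme at $f$ is
$$F_f=\sqrt{m^d\kappa(\mathcal Q)}+m^{1-2r}\Big(\kappa(\mathcal Q)+\sum_{Q\in\mathcal Q,\ |Q|>m^d}t_Q(f)^2\Big).$$
We add a trivial scheme with $E=\mathbb R^G$ and $F_f=\sqrt p$. Only finitely many schemes can cost less than this one. By Lemma 3, every scheme satisfies
$$\sqrt{\dim E}+\operatorname{dist}^2(\theta,E)\le CF_\theta,\qquad\theta\in\Theta.\tag{3}$$

Let $W\sim N(0,I_p)$ be independent of $X$, and put $Y^\pm=X\pm W$. Let $E^\pm$ be the subspace of the first scheme, in a fixed enumeration, that minimizes $F_{Y^\pm}$. Define
$$S=\tfrac12\operatorname{dist}^2(Y^+,E^-)+\tfrac12\operatorname{dist}^2(Y^-,E^+)+\dim E^++\dim E^--\|W\|^2,\tag{4}$$
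$$\lambda^*(X)=\lambda^0(X)-\big(E[S\mid X]-p\big).$$
The conditional expectation is an integral over $W$, so $\lambda^*$ depends on neither $\theta$ nor $V$.

**Theorem 1.** *For all $V\ge1$ and $\theta\in\Theta(V)$,*
$$R(\lambda^*,\delta_0,\theta)\le C\rho(V)^2 .$$

*Proof.* The vectors $Z^\pm=Z\pm W$ are independent $N(0,2I_p)$. Let
$$\Gamma=\max_\pm\ \sup_{\mathcal Q}\ \kappa(\mathcal Q)^{-1}\sum_{Q\in\mathcal Q}t_Q(Z^\pm)^2 .$$
By property 2, each sum is a Gaussian quadratic form of rank at most $\kappa=\kappa(\mathcal Q)$ with eigenvalues at most $C$. It therefore exceeds $u\kappa$ with probability at most $2^{\kappa/2}e^{-cu\kappa}$. Property 1 then gives $P(\Gamma>u)\le Ce^{-cu}$.

For every scheme, $F_\theta$ and $F_{Y^\pm}$ differ by a factor of at most $2+2\Gamma$. Property 3 and the trivial scheme give $\min F_\theta\le C\rho$. Hence, by (3),
$$\sqrt{\dim E^\pm}+\operatorname{dist}^2(\theta,E^\pm)\le C(1+\Gamma)^2\rho.\tag{5}$$

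Let $\Pi$ project on $E^-$ and put $b=\|(I-\Pi)\theta\|^2$. Then
$$\operatorname{dist}^2(Y^+,E^-)+2\dim E^--\|Z^+\|^2=b+2\langle(I-\Pi)\theta,Z^+\rangle-\big(\|\Pi Z^+\|^2-2\dim E^-\big).$$
Given $Y^-$, this has second moment $b^2+8b+8\dim E^-$, whose mean is at most $C\rho^2$ by (5). The same holds with the signs exchanged. Since
$$\|Z\|^2=\tfrac12\|Z^+\|^2+\tfrac12\|Z^-\|^2-\|W\|^2,$$
we obtain $E(S-\|Z\|^2)^2\le C\rho^2$. Conditioning on $X$ does not increase this error. Finally $D(\theta)\le C\rho^2$, by Lemma 2 and $D(\theta)\le p$, so Lemma 1 concludes the proof. □

**Remark 1.** The same correction serves a general estimator. By (1), subtracting $E[S\mid X]-p$ from the unbiased loss estimator of any Lipschitz $\delta$ gives a risk of at most $C\rho^2+8E_\theta[\|\delta-\theta\|^2+\operatorname{tr}(\delta'^2)]$ on $\Theta(V)$.

### 2.3. Lower bounds and the critical dimension

The next lemma shows that a symmetric perturbation with small covariance is hard to detect, even when it depends on the signal to which it is added. We write $\|\Sigma\|$ for the operator norm.

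**Lemma 5.** *Let $(g,\eta)$ be a pair of random vectors with the same law as $(g,-\eta)$. Suppose that $\|g\|\le\beta_0$ and $\|\eta\|^2\le\bar\varepsilon\le\beta_0^2\le1$, and put $\Sigma=E\eta\eta^t$. Let $\iota$ be Bernoulli$(\tau)$ and $Z$ standard normal, with $\iota$, $Z$ and $(g,\eta)$ independent. The Fisher information on $\tau$ in $g+\iota\eta+Z$ satisfies*
$$I(\tau)\le\big(\tfrac12\operatorname{tr}\Sigma+C\beta_0^2\bar\varepsilon\big)\|\Sigma\|,$$
*where $C$ is absolute.*

*Proof.* After a translation we may assume that $Eg=0$ and $\|g\|\le2\beta_0$. Let $f_\tau=(1-\tau)f_0+\tau f_1$ be the density of the observation with respect to the law of $Z$. Jensen's inequality gives $f_\tau\ge e^{-C\beta_0^2}$. Thus $I(\tau)\le e^{C\beta_0^2}E(f_1-f_0)^2(Z)$.

Take an independent copy $(\tilde g,\tilde\eta)$, and put $\alpha=\langle\eta,\tilde g\rangle$, $\tilde\alpha=\langle\tilde\eta,g\rangle$ and $\zeta=\langle\eta,\tilde\eta\rangle$. Gaussian integration gives
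$$E(f_1-f_0)^2(Z)=E\,e^{\langle g,\tilde g\rangle}\big(e^{\alpha+\tilde\alpha+\zeta}-e^\alpha-e^{\tilde\alpha}+1\big).$$
Averaging over the signs of $\eta$ and $\tilde\eta$ replaces the last factor by
$$(\cosh\alpha-1)(\cosh\tilde\alpha-1)+\cosh\alpha\cosh\tilde\alpha\,(\cosh\zeta-1)+\sinh\alpha\sinh\tilde\alpha\sinh\zeta .$$
We have $\alpha^2,\tilde\alpha^2\le4\beta_0^2\bar\varepsilon$ and $|\zeta|\le\bar\varepsilon$. The absolute value of this expression is therefore at most $(\frac12+C\beta_0^2)\zeta^2+C\bar\varepsilon(\alpha^2+\tilde\alpha^2)$. It remains to use $E\zeta^2=\operatorname{tr}\Sigma^2\le\|\Sigma\|\operatorname{tr}\Sigma$, $E\alpha^2\le4\beta_0^2\|\Sigma\|$ and $\operatorname{tr}\Sigma\le\bar\varepsilon$. □

**Theorem 2.** *(a) For all $V\ge1$,*
$$\inf_\lambda\sup_{\theta\in\Theta(V)}R(\lambda,\delta_0,\theta)\ge c\rho(V)^2 .$$
*(b) If $d\ge4r$, the left side is $(2+o(1))p$ as $N\to\infty$, uniformly in $V\ge1$.*

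*Proof.* *Step 1: a random function on a cube.* Fix a nonzero smooth $\chi$, compactly supported in $(0,1)^d$, with $0\le\chi\le1$. Constants may now depend on $\chi$. Let $\varphi$ be the $d$-th derivative of a nonzero smooth function supported in $(0,1)$, scaled so that $|\varphi^{(r)}|\le1$. Let $\psi$ be smooth and zero near $-\infty$, with $\psi^{(r)}$ compactly supported and $\psi^{(r)}\ge1_{[0,1]}$.

Draw independently a vector $\xi$ with a smooth density supported in $[1,2]^d$, a number $b$ uniform on $[-1,2d]$, and a fair sign. For a large integer $h$, a real $m\ge1$ and a small $\beta>0$, put $a=\beta h^{-d/2}m^{1-r}$, $y=x/h$, and
$$g(x)=a\chi(y)\,\psi\big(m(\xi\cdot y-b)\big),\qquad\eta(x)=\pm a\chi(y)\,\varphi\big(m(\xi\cdot y-b)\big).$$
For $\epsilon\in\{0,\pm1\}$, the function $z\mapsto m^{1-r}(\psi+\epsilon\varphi)(mz)$ has a nonnegative $r$-th derivative. Its derivatives of orders $0,\dots,r-1$ are bounded by $C$ on $|z|\le2d+1$. By Leibniz's rule, both $f=g$ and $f=g+\eta$ satisfy
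$$|f|\le C\beta h^{-d/2},\qquad\partial_j^rf\ge-C\beta h^{-d/2-r}.\tag{6}$$
When $r=2$, the same lower bound holds for the smallest eigenvalue of the Hessian.

Restrict $g$ and $\eta$ to $\{0,\dots,h-1\}^d$. Both have norm at most $C\beta$. Integrating over $b$, the covariance of $\eta$ is
$$\Sigma(x,x')=\frac{a^2\chi(y)\chi(y')}{(2d+1)m}\,\Phi\Big(\frac{m(x-x')}h\Big),\qquad\Phi(z)=\frac1{2\pi}\int|\hat\varphi(w)|^2Ee^{iw\xi\cdot z}\,dw .$$
Here $|\hat\varphi(w)|^2\le Cw^{2d}$ and $|Ee^{iw\xi\cdot z}|\le C(1+|w||z|)^{-2d-2}$. Together with $|\Phi|\le\Phi(0)$, this gives $|\Phi(z)|\le C(1+|z|)^{-2d-1}$.

Put $\nu=\sum_x\chi(x/h)^2\asymp h^d$ and $\varepsilon=\operatorname{tr}\Sigma\asymp\beta^2m^{1-2r}$. Summing absolute values along rows gives
$$\|\Sigma\|\le(\varepsilon/\nu)\big(1+C(h/m)^d\big).$$
Each line parallel to $e_1$ contains at most $1+h/m$ points of the support of $\eta$, so $\|\eta\|^2\le C\varepsilon(1+m/h)$. Lemma 5 now gives
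$$I(\tau)\le\frac{\varepsilon^2\Lambda}{2\nu},\qquad\Lambda=\big(1+C\beta^2(1+m/h)\big)\big(1+C(h/m)^d\big).$$

*Step 2: the prior.* Choose $K$ cubes contained in $G$ from the standard tiling by cubes of side $h$. Given $\tau$, place independent copies of $g+\iota\eta$ on them. Let $\theta$ be their sum plus a fixed background $\bar\theta=C\beta h^{-d/2-r}B$, where $B$ has one of two forms.

- **(A)** $B(x)=\sum_jx_j^r$. By (6), $\theta\in\Theta$ and $\|\theta\|_\infty\le C\beta h^{-d/2}(N/h)^r$.
- **(B)** The cubes lie in a slab $\{x_1+\dots+x_d\in J\}$, and $B$ is the function of $x_1+\dots+x_d$ that vanishes to the left of the interval $J$ and has $r$-th derivative $1_J$. By (6), $\theta\in\mathcal M_r$ and $\|\theta\|_\infty\le C\beta h^{-d/2}(|J|/h)(N/h)^{r-1}$.

We have $\|Z\|^2=\|X-\bar\theta\|^2-T$, where $T=\|\theta-\bar\theta\|^2+2\langle Z,\theta-\bar\theta\rangle$. Given $\tau$, the variable $T$ has mean $KE\|g\|^2+K\varepsilon\tau$ and variance at most $CK$. An estimator of $\|Z\|^2$ thus yields an estimator of $K\varepsilon\tau$ whose root mean squared error is larger by at most $C\sqrt K$.

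Give $\tau$ the density $2\sin^2(\pi\tau)$ on $[0,1]$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk for $\tau$ is at least $(K\sup I+4\pi^2)^{-1}$. Hence every statistic $S$ satisfies, under the prior,
$$\big(E(S-\|Z\|^2)^2\big)^{1/2}\ge\Big(\frac{\Lambda}{2K\nu}+\frac{4\pi^2}{(K\varepsilon)^2}\Big)^{-1/2}-C\sqrt K.\tag{7}$$

*Step 3: proof of (a).* Replace $V$ by the smallest value in $[1,V]$ that gives the same $\rho$. Then $V=1$ or $\rho=\bar\rho$, and Lemma 2 gives $D(\theta)\le Cp^{-c}\rho^2$ on $\Theta(V)$. Every loss estimator has the form in Lemma 1, so it suffices to bound (7) below by $c\rho$.

Put $m=\rho^{1/(d+2r-1)}$ and $K_0=m^{d+4r-2}=\rho^{1/\gamma}$. Note that $m\ge p^c$ and $K_0m^d=\rho^2\le p$. We choose $n\le N/m$ as follows, and take $h=\lceil N/n\rceil$.

Suppose first that $K_0\le(V^2p)^{d/(d+2r)}$. This always holds if $\Theta=\mathcal C$ or $d\le2r$. Take $n=K_0^{1/d}$, use all the cubes, and use background (A). Then $K\asymp K_0$ and
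$$\|\theta\|_\infty\le C\beta n^{r+d/2}/\sqrt p\le C\beta V.$$

Otherwise $\Theta=\mathcal M_r$ and $d>2r$. Define $n$ by $K_0=V\sqrt p\,n^{d/2-r}$. The inequalities
$$(V^2p)^{\frac d{d+2r}}<K_0\le(V^2p)^{\frac{d-1}{d+2r-2}},\qquad m^{(3d+6r-4)/2}\le Vp^{1-r/d}$$
give $n^{d-1}\le K_0\le n^d$ and $n\le N/m$. Group the cubes by the sum of their indices. Some $\lceil K_0/n^{d-1}\rceil$ consecutive groups contain $K\asymp K_0$ cubes. Use these cubes and background (B), with $|J|/h\le CK_0/n^{d-1}$. Then
$$\|\theta\|_\infty\le C\beta K_0n^{r-d/2}/\sqrt p=C\beta V.$$

In both cases a small constant $\beta$ puts the prior in $\Theta(V)$. Since $h\ge m$, we have $K\nu/\Lambda\ge cKm^d\asymp\rho^2$. Also $K\varepsilon\asymp\rho$ and $\sqrt K\asymp\rho m^{-d/2}$. So (7) is at least $c\rho$.

*Step 4: proof of (b).* The upper bound is (2). For the lower bound take $V=1$, so that $D(\theta)=o(p)$. Use $h=\lceil N^{2r/(d+2r)}\rceil$, all the cubes, background (A), and $m=Ah$ with $A\ge1$ fixed. For small $\beta$ the prior lies in $\Theta(1)$.

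As $N\to\infty$, we have $K\nu/p\to\int\chi^2$ and $K/p\to0$. Moreover $K\varepsilon/\sqrt p$ is, up to a factor independent of $N$, of order
$$N^{d/2}h^{1-2r-d}\asymp N^{\frac{(d-4r)(d+2r)+4r}{2(d+2r)}}\longrightarrow\infty .$$
By (7) and Lemma 1, the lower limit of the minimax risk divided by $p$ is at least $2\Lambda^{-1}\int\chi^2$. Let $\beta\to0$, then $A\to\infty$, and then $\int\chi^2\to1$. □

**Corollary 1.** *Fix $V\ge1$ and let $N\to\infty$. If $d\ge4r$, then $\lambda^0$ is asymptotically minimax on $\Theta(V)$. If $d<4r$, then*
$$\sup_{\theta\in\Theta(V)}\frac{R(\lambda^*,\delta_0,\theta)}{R(\lambda^0,\delta_0,\theta)}=O(p^{-c}),$$
*so $\lambda^*$ dominates $\lambda^0$ on $\Theta(V)$ for large $N$.*

*Proof.* By (2) and Lemma 2, the risk of $\lambda^0$ is $(2+o(1))p$ uniformly on $\Theta(V)$. The first claim follows from Theorem 2. The second follows from Theorem 1 once we know that
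$$\frac{\gamma d}{d+2r}<\frac12\qquad\text{and, if }d>2r,\qquad\Big(1-\frac rd\Big)\frac{2(d+2r-1)}{3d+6r-4}<\frac12 .$$
This is clear for $d\le2r$. Each inequality is equivalent to $(d-4r)(d+2r)+4r<0$, which holds for $2r<d<4r$. □

## 3. The spherically symmetric framework

Now let $(X,U)$ be spherically symmetric around $(\theta,0)$, with $\dim U=k$. The radial law is unknown and need not have a density. Put
$$\sigma^2=\frac{\|X-\theta\|^2+\|U\|^2}{p+k}.$$

**Theorem 3.** *Suppose that $k\ge3p$. There is an estimator $\lambda^{**}(X,\|U\|)$ such that, for every spherically symmetric law, every $V\ge1$ and every $\theta\in\Theta(V)$,*
$$R(\lambda^{**},\delta_0,\theta)\le C\,E\big[\sigma^4\rho(\max\{1,V/\sigma\})^2\big],$$
*where the integrand is zero when $\sigma=0$.*

*Proof.* Let $W$ and $\tilde W$ be two disjoint blocks of $p$ coordinates of $U$, and put $\hat\sigma^2=\|\tilde W\|^2/p$. Select $E^\pm$ by minimizing $F_{Y^\pm/\hat\sigma}$. Let $\tilde S$ be (4) with both dimensions multiplied by $\hat\sigma^2$. Set
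$$\tilde\lambda=\|X-\delta_0\|^2+2\hat\sigma^2\operatorname{div}\delta_0-\tilde S,$$
and $\tilde\lambda=0$ if $\hat\sigma=0$. This statistic is homogeneous of degree two.

Suppose first that $(X-\theta,W,\tilde W)$ is standard normal. Given $\hat\sigma$, the proof of Theorem 1 applies with the right side of (5) multiplied by $\omega^2$, where $\omega=\max(\hat\sigma^2,\hat\sigma^{-2})$. The only new error term is
$$(\hat\sigma^2-1)(2\operatorname{div}\delta_0-\dim E^+-\dim E^-).$$
Its square is at most $Cp(\hat\sigma^2-1)^2(\operatorname{div}\delta_0+\dim E^++\dim E^-)$. Since $E[\omega^4(1+p(\hat\sigma^2-1)^2)]\le C$, the risk is at most $C\rho(V)^2$.

For a general law, condition on $\sigma>0$ and rescale to $\sigma=1$. The noise is then uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$, where $n=p+k$. Only $l=3p\le3n/4$ of its coordinates are used. At squared norm $t<n$, their density divided by the standard normal density is
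$$\frac{\Gamma(n/2)}{\Gamma((n-l)/2)}\Big(\frac2n\Big)^{l/2}\Big(1-\frac tn\Big)^{(n-l-2)/2}e^{t/2},$$
where $\Gamma$ here is the gamma function (cf. Diaconis and Freedman, 1987). The maximum is at $t=l+2$, and Stirling's formula bounds it by $C\sqrt{n/(n-l)}\le2C$. So the Gaussian risk bound carries over, up to a constant.

Finally, average $\tilde\lambda$ over orthogonal transformations of $U$. This gives a function of $(X,\|U\|)$ and does not increase the risk. □

**Comment.** For $\mathcal M_r$, the covers of Lemma 4 are dyadic partitions, and $E^\pm$ can be found in polynomial time by dynamic programming over the tree. The same partitions attain the rate for $\mathcal C$ when $d\le4$, since the two rates then agree. For $\mathcal C$ with $d\ge5$, our family of covers is exponentially large and we make no computational claim. Corollary 1 concerns bounded parameter sets and large grids. It does not assert domination on the whole cone.

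## 4. Appendix

### Proof of Lemma 3

Consider first one variable. Let $\mu=\Delta^rf\ge0$, extended by zero where undefined and regarded as a measure. Let $I$ be an interval of $h$ points, and write $\nabla f(x)=f(x+h)-f(x-h)$. Then
$$\min_{\deg\pi<r}\ \max_I|f-\pi|\ \le\ h^{r-1}\mu(I)\ \le\ \nabla^rf(x)\qquad(x\in I),\tag{8}$$
where the second inequality requires $f$ to be defined on $I^{[r]}$. For the first inequality, interpolate at the first $\min(r,h)$ points and sum $\mu$ repeatedly. For the second, use
$$\nabla^rf(x)=\sum_{-h\le z_1,\dots,z_r<h}\mu(x+z_1+\dots+z_r),\tag{9}$$
and keep only the terms for which every $x+z_1+\dots+z_i$ lies in $I$.

Polynomials of degree less than $r$ satisfy $\max_I|\pi|\le C\operatorname{avg}_I|\pi|$, uniformly in $h$. This has two consequences. First, the orthogonal projection $\Pi$ on these polynomials is bounded on $\ell^1(I)$, so (8) gives
$$\|f-\Pi f\|_{\ell^1(I)}\le Ch^r\mu(I).\tag{10}$$
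Second, averaging (8) over $x\in I$ gives
$$\max_I|f|\le C\operatorname{avg}_{I^{[r]}}|f|.\tag{11}$$

Now work in the coordinates of the box $Q$. Let $\mu_j\ge0$ be the $r$-th difference of $\theta$ along $v_j$, and put
$$u_Q=|Q|^{-1/2}\sum_jh_j^r\mu_j(Q),\qquad\bar u_Q=|Q|^{1/2}\max_{j,\ell}h_j^{r-1}\mu_j(\ell),$$
where $\ell$ runs over the lines of $Q$ in direction $v_j$. Let $u_Q^{[a]}$ be the sum of $u$ over the $a$-neighbours of $Q$. We claim that
$$u_Q\le d\,\bar u_Q,\qquad\bar u_Q\le Cu_Q^{[q]},\qquad u_Q^{[q]}\le t_Q(\theta)\le2^ru_Q^{[L]}.\tag{12}$$
The first inequality is immediate, and the last two follow from (8) and (9).

The remaining inequality needs only $Q^{[q]}\subset G$. On $Q^{[q]}$, let $\Pi_j$ be the polynomial projection in direction $j$, and put $f=\theta-\Pi_1\cdots\Pi_s\theta$. Telescoping and (10) give $\|f\|_1\le C\sum_jh_j^r\mu_j(Q^{[q]})$. The function $f$ has the same $r$-th differences as $\theta$, and $(Q^{[r]})^{[r]}=Q^{[q]}$. Applying (11) in each variable in turn gives
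$$\max_{Q^{[r]}}|f|\le C|Q|^{-1/2}u_Q^{[q]}.$$
By (8), $h_j^{r-1}\mu_j(\ell)\le2^r\max_{Q^{[r]}}|f|$. This proves (12).

Cut the $j$-th side of $Q$ into points if $h_j\le m$, and otherwise into $m$ intervals of length at most $2h_j/m$. Let $E_{Q,m}$ consist of the functions that are polynomials of degree less than $r$ in each variable on every resulting piece. Its projection is a product of commuting orthogonal projections, one for each direction. By (8) and (12),
$$\operatorname{dist}^2(\theta|_Q,E_{Q,m})\le\sum_j\sum_\ell(2h_j/m)^{2r-1}\mu_j(\ell)^2\le Cm^{1-2r}\bar u_Q^2\le Cm^{1-2r}t_Q(\theta)^2.\qquad\square$$

### Proof of Lemma 4 for $\mathcal M_r$

*Roots and descendants.* Partition $\{0,\dots,N-1\}$ into the maximal dyadic intervals $I$ that are points or satisfy $I^{[2L]}\subset\{0,\dots,N-1\}$. By maximality, each lies within $C|I|$ of an end, so there are at most $C$ of each length. Products of these intervals are called *roots*. There are at most $C\log^dp$ roots $P$, the sets $P^{[L]}$ have bounded overlap, and
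$$\sum_P|P|^\alpha\le C_\alpha p^\alpha\qquad(\alpha>0).\tag{13}$$

To *split* a box is to halve all its sides longer than one. Let $P$ be a root with sides $H_j$. Its descendants of depth $n$ have sides $\max(1,2^{-n}H_j)$. Their number $B$ is a power of two with $B\le2^{nd}$, and it increases with $n$ until the boxes are points.

Our family consists of the partitions obtained from the roots by successive splits, with $\kappa(\mathcal Q)=|\mathcal Q|$. A partition with $j$ boxes is described by at most $2j$ decisions whether to split. This proves property 1.

*Property 2.* Let $w_Q$ be the vector representing $t_Q$. It has sum zero and is constant on every dyadic box with the same sides as $Q$. Take descendants $Q,Q'$ of one root, of depths $n\le n'$. Then $|\langle w_Q,w_{Q'}\rangle|\le C(|Q'|/|Q|)^{1/2}$. The product vanishes unless $Q'^{[L]}$ meets $Q^{[L]}$ and meets two dyadic boxes of depth $n$.

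So there are at most $C$ nonzero products for each $Q'$, and at most $C2^{n-n'}|Q|/|Q'|$ for each $Q$. By Schur's test, this block of the Gram matrix has norm at most $C2^{(n-n')/2}$. Summing over $n'-n$, and using the bounded overlap of the $P^{[L]}$, proves property 2.

*Property 3.* Fix a root $P$ that is not a point, and put $v=|P|$. On $P^{[L]}$ consider the measure $\omega=v^{-1/2}\sum_jH_j^r\mu_j$, the sum being over the sides with $H_j\ge2$. By (8), its total mass is at most $C\|\theta\|_{\ell^2(P^{[2L]})}$. Every dyadic box $Q\subset P^{[L]}$ of depth $n$ satisfies
$$u_Q\le B^{1/2}2^{-nr}\omega(Q)\le B^{1/2-r/d}\omega(Q).\tag{14}$$
By (12), the descendants of depth $n$ therefore satisfy, for every $\theta\in\mathcal M_r$,
$$\sum_Qt_Q(\theta)\le CB^{1/2-r/d}\,\|\theta\|_{\ell^2(P^{[2L]})}.\tag{15}$$

Now let $\|\theta\|_\infty\le V$. Call a descendant *heavy* if $t_Q(\theta)>1$. At each depth the number of heavy boxes is at most $\min\{B,\ CV\sqrt v\,B^{1/2-r/d}\}$.

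*Case $d<2r$.* Summing over depths gives at most $C(V^2v)^{d/(d+2r)}$ heavy boxes.

*Case $d>2r$.* By (8), each line of $P^{[L]}$ in direction $j$ has $\mu_j$-mass at most $CVH_j^{1-r}$. By (12),
$$t_Q(\theta)\le CV(v/B)^{1/2}B^{-(r-1)/d}.$$
So heavy boxes occur only when $B\le C(V^2v)^{d/(d+2r-2)}$. Boxes with $|Q|>m^d$ have $B<v/m^d$. Summing a geometric series, the number of heavy boxes with $|Q|>m^d$ is at most
$$C\min\big\{(V^2v)^{(d-1)/(d+2r-2)},\ Vv^{1-r/d}m^{r-d/2}\big\}.$$

*Case $d=2r$.* Let $\mathcal F$ be the set of $L$-neighbours of descendants of $P$, with $P$ counted as a descendant. Let $M(a)$ be the number of $Q\in\mathcal F$ with $u_Q>a$. By (12), there are at most $CM(c)$ heavy boxes.

Define the *height* of a box counted by $M(a)$ as the largest difference of depth between it and a counted box inside it. Boxes of equal height are disjoint. By (14), at most $CV\sqrt v/a$ boxes have a given height.

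Let $2^i\ge L$, and let $Q$ have height at least $i$. It contains a counted box $Q'$ at least $i$ levels deeper. Hence $Q$ is a 1-neighbour of a descendant of $P$, and its $q$-neighbours belong to $\mathcal F$. From the definition of $\bar u$,
$$\bar u_Q\ge2^{i/2}\bar u_{Q'}>2^{i/2}a/d .$$
By (12), some $q$-neighbour of $Q$ has $u>c2^{i/2}a$. Thus
$$M(a)\le CiV\sqrt v/a+CM(c2^{i/2}a).$$
Multiply by $a$ and take the supremum over $a>0$, which is finite. For a large constant $i$, the last term is absorbed in the left side. So there are at most $CV\sqrt v$ heavy boxes.

*Conclusion.* Sum over the roots using (13). By the choice of $m$, in all three cases there are at most $Cm^{d+4r-2}$ heavy boxes with $|Q|>m^d$. Starting from the roots, split a box whenever it is heavy and $|Q|>m^d$. Since $\log^dp\le Cm$, the resulting partition satisfies property 3. □

### Proof of Lemma 4 for $\mathcal C$

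We use three known results in $\mathbb R^s$, with constants depending only on $s$.

- A log-concave density with covariance $\Sigma$ has supremum of order $(\det\Sigma)^{-1/2}$. The $L^3$ norms of its centred linear forms are at most $C$ times their $L^2$ norms (Lovász and Vempala, 2007).
- Let $\Omega=[-1,2]^s$. For $0<\epsilon\le1$, the convex 1-Lipschitz functions on $\Omega$ bounded by 1 have a uniform $\epsilon$-net, within the class, of cardinality at most $\exp(C\epsilon^{-s/2})$ (Bronshtein, 1976).
- For any Euclidean norm, every lattice has a basis whose product of lengths is at most $C$ times the covolume (Hermite; see Cassels, 1959). Such a basis satisfies $|\sum a_jv_j|\ge c_1\max_j|a_j||v_j|$.

*Step 1: ellipsoids adapted to a convex function.* Let $\phi$ be convex and 1-Lipschitz on $\Omega$, and let $n\ge1$. Put
$$\phi^*(y)=\max_{z\in\Omega}\{y\cdot z-n^2\phi(z)\},\qquad\Psi(z)=\log\int_{|y|\le n^2}e^{y\cdot z-\phi^*(y)}dy .$$
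The Hessian $\Sigma_z$ of $\Psi$ is the covariance of the log-concave density proportional to the integrand. Define $|a|_z^2=a^t\Sigma_za+n^2|a|^2$, and let $B_z(t)$ be the ball of radius $t$ around $z$ for this norm.

The third derivatives of $\Psi$ are centred third moments. Hölder's inequality and the moment comparison give
$$|\partial_b(a^t\Sigma_za)|\le C(a^t\Sigma_za)(b^t\Sigma_zb)^{1/2}.$$
Integrate along a segment in direction $b$, first with $a=b$ and then with general $a$. This gives a constant $c_0\in(0,1)$ such that
$$\tfrac12\Sigma_z\le\Sigma_{z'}\le2\Sigma_z\qquad\text{for }z'\in B_z(c_0).\tag{16}$$
For $z\in\Omega$, the supremum of the density is $e^{n^2\phi(z)-\Psi(z)}$. Therefore
$$n^2\phi(z)=\Psi(z)-\tfrac12\log\det\Sigma_z+O(1).$$
By (16) and Taylor's formula, $\phi$ is within $Cn^{-2}$ of an affine function on $B_z(c_0)$, for every $z\in[0,1]^s$.

Fix a small constant $\epsilon_0\le c_0$. Take a maximal family of points $z_i\in[0,1]^s$ whose balls $B_{z_i}(\epsilon_0/8)$ are disjoint. By (16), the balls $B_{z_i}(\epsilon_0)$ cover $[0,1]^s$. By (16) and a comparison of volumes, the balls $B_{z_i}(c_0)$ have bounded overlap.

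Each of the disjoint balls has mass at least $c$ for the measure $\det(\Sigma_z+n^2I)^{1/2}dz$. The map $z\mapsto\operatorname{grad}\Psi(z)+n^2z$ is injective and sends $\Omega$ into a ball of radius $Cn^2$. Thus $\int_\Omega\det(\Sigma_z+n^2I)\,dz\le Cn^{2s}$. By the Cauchy–Schwarz inequality, there are at most $Cn^s$ points $z_i$.

*Step 2: from ellipsoids to boxes.* Consider the lattice $\prod_{j\le s}H_j^{-1}\mathbb Z$, where all $H_j>n$. If $B_{z_i}(\epsilon_0)$ contains a lattice point $x_i$, take a Hermite basis $(v_j)$ for the norm $|\cdot|_{z_i}$. Every lattice point of that ball lies in the box
$$Q_i=\Big\{x_i+\sum a_jv_j:\ a_j\in\mathbb Z,\ |a_j|\le\frac{2\epsilon_0}{c_1|v_j|_{z_i}}\Big\},$$
where we omit the directions in which only $a_j=0$ is possible. For $\epsilon_0$ small enough, $Q_i^{[L]}\subset B_{z_i}(c_0)$. That ball lies in a Euclidean ball of radius $1/n$, so $|Q_i|\le C\prod_j(H_j/n)$.

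*Step 3: the covers.* Let $V\ge1$ be a power of two. For a root $P$ with sides $H_j$, choose $n\ge1$ such that
$$n^4B=V^2|P|,\qquad\text{where }B=\prod_{j=1}^d\min(n,H_j).$$
Since $B\le n^d$, we have $B\le(V^2|P|)^{d/(d+4)}$.

Slice $P$ by fixing the coordinates with $H_j\le n$. If $s$ coordinates remain, there are $B/n^s$ slices. If $s=0$, keep the slices as points. Otherwise rescale each slice into $[0,1]^s$ by the factors $1/H_j$, choose $\phi$ in Bronshtein's $n^{-2}$-net, and cover the slice by the boxes of Step 2. The enlarged boxes lie in $P^{[2]}$, so the boxes are interior.

Put $K_V=(V^2p)^{d/(d+4)}$. By (13), this procedure gives at most $e^{CK_V}$ covers of $G$, each with at most $CK_V$ boxes. Give each the weight $CK_V$. Taking the union over $V=1,2,4,\dots$ gives property 1. In each cover the sets $Q^{[L]}$ have bounded overlap, which gives property 2.

Finally let $\theta\in\Theta(V)$. Its largest convex extension $f$ is bounded by $V$. Since $P^{[2L]}\subset G$, on each rescaled slice $f/V$ is defined on $[-3,4]^s$, and is therefore 1-Lipschitz on $\Omega$. Choose $\phi$ within $n^{-2}$ of it. As $t_Q$ vanishes on affine functions, Steps 1 and 2 give
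$$t_Q(\theta)\le CVn^{-2}|Q|^{1/2}\le CVn^{-2}(|P|/B)^{1/2}=C.$$
Since $K_V=\bar\rho^{1/\gamma}\le m^{d+6}$, this is property 3. For general $V$, round up to a power of two. □

### Proof of Lemma 2

We use the dyadic boxes constructed for $\mathcal M_r\supset\Theta$. For a descendant $Q$ that is not a point, let $A_Q$ project on the orthogonal complement of $E_{Q,1}$ in the sum of the corresponding spaces of its children. Its rank is at most $C$, and Lemma 3 gives $\|A_Qf\|\le Ct_Q(f)$ for $f\in\mathcal M_r$. There are at most $p$ such boxes, so $\zeta=\max_Q\|A_QZ\|$ satisfies $E\zeta^2\le C\log p$.

Fix $B_0\ge1$. In each root, take the first depth with at least $B_0$ boxes, or the points if there is no such depth. Let $\Pi$ project on the sum of the spaces $E_{Q,1}$ of these boxes. Its rank is at most $CB_0\log^dp$. By (15), every $f\in\mathcal M_r$ satisfies
$$|\langle Z,(I-\Pi)f\rangle|\le C\zeta\|f\|(\log p)^{d+1}\max_{B_0\le B\le p}B^{1/2-r/d},$$
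where an empty maximum is zero.

Apply this to $f=\delta_0$, for which $E\|\delta_0\|^2\le E\|X\|^2\le2V^2p$. We also have
$$E\langle Z,(I-\Pi)\theta\rangle=0,\qquad E\langle\Pi Z,\delta_0-\theta\rangle\le\big(D(\theta)\operatorname{rank}\Pi\big)^{1/2}.$$
Since $D(\theta)=E\langle Z,\delta_0-\theta\rangle$, it follows that
$$D(\theta)\le C(\log p)^{d+2}\Big(B_0+V\sqrt p\max_{B_0\le B\le p}B^{1/2-r/d}\Big).$$
If $d\le2r$, take $B_0=(V^2p)^{d/(d+2r)}$. The bracket is then at most $2B_0$. If $d>2r$, take $B_0=1$. The bracket is then at most $2Vp^{1-r/d}\le2(V^2p)^{1-r/d}$. In both cases $D(\theta)\le CVp^{1-c}$.

It remains to compare with $\bar\rho^2$. We have $\gamma\ge(d+2r)/(d+4r)$, and $\frac{d-1}{d+2r-2}\ge\frac d{d+2r}$ when $d>2r$. So the term of $\bar\rho^2$ that is a power of $V^2p$ has exponent at least $2d/(d+4r)$. This exceeds $d/(d+2r)$. It also exceeds $1-r/d$, because $d^2-3rd+4r^2>0$. The other term of $\bar\rho^2$, when present, is at least $(Vp^{1-r/d})^{4/3}$. Hence $D(\theta)\le Cp^{-c}\bar\rho^2$. □
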